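# Spectral-tail guarantees for parameterized frequent directions under adaptive drift

Claude

*Autonomous unpublished manuscript*

**Abstract** Frequent directions (FD) and its variants α-FD and β-FD sketch a stream of rows in $\mathbb R^d$ with covariance error proportional to $\|A-A_k\|_F^2$. This guarantee is deterministic, so it survives when future rows react to the current sketch. We show that such streams admit a much smaller error. A randomized guard, placed in front of β-FD, gives error $O(\log^2(nd/\gamma))\,\sigma_{k+1}^2(A)$ at all times with probability $1-\gamma$. It uses $O(k\log^3(nd/\gamma))$ extra rows of memory. We assume exact arithmetic, a known bound $n$ on the stream length, and that the guard's unspent random vectors stay hidden. The deterministic bounds of β-FD are retained, and we determine their sharp constants. Given also a bound on $\|A\|_F$, a spectral-tail guarantee holds for every sliding window of an adaptive stream, with further logarithmic factors, a small multiplicative error and an additive floor.

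**Keywords** Matrix sketching · Frequent directions · β-FD · Adaptive streams · Sliding windows

## 1 Introduction

A matrix sketch replaces a matrix $A$, whose rows arrive one at a time, by a small matrix $B$ with $B^TB\approx A^TA$. The FD algorithm (Liberty 2013) does this with $l$ rows by repeatedly shrinking the singular values of the sketch. The β-FD algorithm of Francis and Raimond (2018) shrinks the large singular values less than the small ones. Their main theorem states that, for a quantity $g=g(\beta,l)$ and all $k<g$,

$$0\le\|Ax\|^2-\|Bx\|^2\le\frac{\|A-A_k\|_F^2}{g-k},\qquad \|A-\pi_{B_k}(A)\|_F^2\le\frac{g}{g-k}\|A-A_k\|_F^2, \tag{1}$$

where $x$ is any unit vector. FD satisfies (1) with the larger value $g=l$ (Ghashami et al. 2016).

The numerator in (1) adds up the whole tail of the spectrum. On noisy data it can be about $d$ times the optimal rank-$k$ covariance error $\sigma_{k+1}^2(A)$. Price and Xun (2024) avoided this loss for the top eigenvector by using randomness. Their stream must be fixed in advance, whereas (1) holds however the rows are produced. In this work the tail sum is replaced by $\sigma_{k+1}^2(A)$, up to logarithmic factors and at any chosen rank, on streams that may react to the sketch.

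### 1.1 Data and adaptive drift

Drift can be caused by the sketch itself. A spam filter or a recommender built on it changes the data that arrive next. We call a stream *adaptive* if each row is chosen by an adversary who knows the algorithm and has seen all earlier outputs. The adversary has unlimited computing power. In our algorithms it may also read the entire memory, except for certain random vectors called unspent probes.

After a drift, only recent rows may matter. A *window* $I$ consists of the rows from some starting time up to the present, and $A_I$ is the corresponding submatrix. The starting time is chosen when the query is made.

### 1.2 Overview of main contributions and scope

- We replace $g-k$ in (1) by the best possible denominator, which for β-FD is positive for all $k\le l-2$ (Theorem 1).
- Our main result is *guarded β-FD*. It always satisfies these bounds. With high probability it also has covariance error within a squared logarithmic factor of $\sigma_{k+1}^2(A)$ at every moment of an adaptive stream (Theorem 2).
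- For adaptive streams of bounded norm, we approximate all windows with additive error governed by $\sigma_{k+1}(A_I)$ and a chosen floor, together with a multiplicative error $\varepsilon$ (Theorem 3).

We work in exact arithmetic, can sample uniform unit vectors, and count memory in real numbers. The rank $k$ and an upper bound $n\ge2$ on the number of rows are given in advance. The constants are large, and no experimental claims are made.

Section 2 reviews earlier methods, Sect. 3 gives the algorithms, and Sect. 4 contains the proofs. Section 5 concludes.

## 2 Preliminaries

### 2.1 Notations used

The matrix $A$ consists of the rows received so far. Singular values are listed in decreasing order and extended by zeros. The norm $\|\cdot\|$ is Euclidean or spectral, and $\preceq$ is the semidefinite order. We write $A_j$ for a best rank-$j$ approximation, $T_j=\|A-A_j\|_F^2$, and $\pi_{B_j}(A)=AB_j^\dagger B_j$. The orthogonal projection onto a subspace $U$ is $P_U$.

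The *volume* of $K$ vectors is the square root of their Gram determinant. In any ordering, it equals the product of the distances from each vector to the span of its predecessors. A linear map multiplies it by at most the product of the map's $K$ largest singular values.

### 2.2 Related works

#### 2.2.1 FD and its parameterized variants

Fix weights $0\le w_1\le\dots\le w_l=1$. After inserting a row, *weighted FD* replaces each $\sigma_i^2$ of its $l$-row sketch by $\sigma_i^2-w_i\delta$, where $\delta=\sigma_l^2$. FD has all weights equal to one, α-FD has weights zero and one (Desai et al. 2016), and β-FD has

$$w_i=\frac{e^{\beta(i-1)/(l-1)}-1}{e^\beta-1}.$$

Put $g_j=\sum_{i\le l-j}w_i$, so that $g=g_0$. Our results hold for every choice of weights. Robust FD (Luo et al. 2019) halves the covariance bound of FD by adding a multiple of the identity.

#### 2.2.2 Spectral guarantees

The closest work is that of Price and Xun (2024). They show that the iteration of Oja (1982) approximates the top eigenvector of a fixed stream in nearly linear space, provided $\sigma_1^2/\sigma_2^2\ge C\log n\log d$. They leave general $k$ open. Kacham and Woodruff (2024) reduce the required ratio to $C\log^2d$.

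Karnin and Liberty (2015) obtain spectral bounds for online PCA using either the full covariance or a sketch of it such as FD. A recent preprint on online PCA in linear memory (arXiv:2612.21107) bounds regret, which is a different measure.

#### 2.2.3 Adaptive streams and windows

Braverman et al. (2021) give low-rank approximations on adaptive streams, and Braverman et al. (2020) give them on windows. Both results concern the Frobenius norm. Yin et al. (2024) obtain covariance error $\varepsilon\|A_I\|_F^2$ on windows. We know of no published sketch with memory nearly linear in $dk$ and error near $\sigma_{k+1}^2$ in either setting.

### 2.3 Limitations of previous works

No choice of weights gives a spectral-tail bound, as an adversary argument familiar from frequency counting shows.

**Proposition 1** *For any weights and $d>l$, there is a stream with $\sigma_2^2(A)\le2$ on which weighted FD has covariance error at least $d/l-1$.*

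*Proof* Feed $\sqrt{m_1}\,\mathbf e_1,\dots,\sqrt{m_d}\,\mathbf e_d$ with $m_i\in[1,2]$. In the absence of ties, $B^TB$ stays diagonal. Each live entry is its own $m_i$ minus a linear form, from a finite set, in the masses of deleted coordinates. Generic masses therefore produce no ties.

At most $l$ coordinates are live at once, so their lifetimes can be split into $l$ classes of disjoint intervals. Some class contains at least $d/l-1$ deleted coordinates. Rename all of these as a single one, $\mathbf e$. The run is unchanged up to this renaming. It ends with $B\mathbf e=0$ and $\|A\mathbf e\|^2\ge d/l-1$, while every other coordinate has mass at most 2. □

Oja's iteration fails under adaptive drift, because rows orthogonal to the published iterate never move it. The usual route to both robustness and windows is to merge summaries. However, a mergeable summary needs $\Omega(d^2/\varrho^2)$ bits to find the top eigenvector at spectral ratio $\varrho$ (Price and Xun 2024, Theorem 1.3).

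### 2.4 Overcoming the limitations of previous methods

We use hidden random probes to monitor the discarded rows. A probe becomes public only when it has grown large, and it is then retired. This follows the sketch switching idea of Ben-Eliezer et al. (2022), and resembles the adaptive range finder of Halko et al. (2011).

Switching an entire rank-$k$ sketch for each new direction would cost an extra factor $k$. Here each switch spends only logarithmically many vectors. The discarded rows are arranged so that a retired probe never changes again, which lets a volume argument count the switches.

## 3 Proposed algorithm

### 3.1 Intuition

The guard keeps a matrix $H$ and a protected subspace $U$. It mixes each new row with $H$ and passes to β-FD a combination that is orthogonal to $U$.

A probe consists of the first Taylor coefficients, in the step size, of a midpoint version of Oja's iteration on the passed rows. If these rows pile up in some direction, the active probe moves far from $U$. Its vectors are then added to $U$. If all probes are spent, $A$ must have more than $k$ large singular values, so the error tolerance can safely be raised.

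### 3.2 Guarded β-FD

Let $1\le k<d$ and $0<\gamma\le1/2$. Set

$$\Lambda=1+\lceil\log_2n\rceil,\qquad M=700q,\qquad K=4kM^2,\qquad \Gamma=8(M+1)\Lambda,$$

where $q$ is the least positive odd integer such that

$$2^q\ge 2n^3Kq\sqrt d/\gamma. \tag{2}$$

Then $q\ge5$, $M\le2^q$ and $q=O(\log(nd/\gamma))$.

Initially $H$ is empty, $U=\{0\}$ and $\lambda=0$. The run is divided into *phases*. Each phase starts with $c=1$ and $K$ fresh probes. Probe $i$ is a tuple $(y_{i,0},\dots,y_{i,q})$ of vectors in $\mathbb R^d$, where $y_{i,0}$ is an independent uniform unit vector and the others start at zero. Probes $c,\dots,K$ are *unspent* and hidden. To *emit* a row means to feed it to one instance of weighted FD, which is never restarted.

**Algorithm 1** Processing a row $a$

1. **Rotate.** Pad $H$ with zero rows until it has $\dim U$ rows. Apply an orthogonal row transformation to $[H;a^T]$ so that its last row $r^T$ is orthogonal to $U$. The other rows form the new $H$.
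2. **Clip.** If $\|r\|^2>\lambda$, append $\sqrt{1-\lambda/\|r\|^2}\,r^T$ to $H$, add $r$ to $U$, and replace $r$ by $\sqrt\lambda\,r/\|r\|$.
3. **Update.** Emit $r$. Put $z=r/\sqrt\lambda$, or $z=0$ if $\lambda=0$. For each probe $i$, compute from its old vectors
$$\xi_0=0,\qquad \xi_j=z^Ty_{i,j-1}+\tfrac12\|z\|^2\xi_{j-1}\quad(1\le j\le q),$$
and then add $\xi_jz$ to $y_{i,j}$.
4. **Test.** While $c\le K$ and $\max_{1\le j\le q}\|(I-P_U)y_{c,j}\|>4^q$, add $y_{c,0},\dots,y_{c,q}$ to $U$ and increase $c$ by one. We say that the probe *fires*.
5. **Restart.** If $c>K$, or if $k+1$ rows have been clipped in this phase, set $\lambda\leftarrow\max\{2\lambda,\sigma_{k+1}^2(H)\}$. Replace $H$ by the nonzero rows $\sigma_iv_i^T$ of its SVD. Keep the first $k$ of them, or all if there are fewer, and emit the rest. Let $U$ be the span of the kept rows and start a new phase.

Step 1 is possible because there are $\dim U+1$ rows and only $\dim U$ constraints. The transformation is chosen by a fixed rule depending only on $H$, $a$ and $U$.

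After each row the algorithm publishes $B=[H;B']$, where $B'$ is the weighted FD sketch. It also publishes the error estimate $\rho=2(M+1)\lambda$.

### 3.3 Windowed algorithm

Suppose that $\|A\|_F^2\le\kappa\tau$ throughout, for known $\tau>0$ and $\kappa\ge2$. Put $L=\lceil\log_2\kappa\rceil$ and $m=\min\{d,k(L+1)\}$.

For each scale $\mu=\tau,2\tau,\dots,2^L\tau$, the stream is cut into *epochs*. An epoch runs a fresh copy of Algorithm 1 with $l=2$ and failure probability $\gamma/(n(L+1))$. Here $\Gamma$ denotes the value for these copies. The epoch also has a subspace $V$, initially zero, which grows in the manner of Karnin and Liberty (2015). After feeding a row $a$ to the copy, do the following.

1. If $\rho>\Gamma\mu$ or $\sigma_{k+1}^2(B)>\mu$, close the epoch without $a$, and process $a$ as the first row of a new epoch. A first row never triggers this rule.
2. While $\|B(I-P_V)\|^2>4\Gamma\mu$, add a top right singular vector of $B(I-P_V)$ to the basis of $V$.
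3. Insert the coordinates of $P_Va$, padded to length $m$, into the epoch's suffix summary (Lemma 4).

Each scale retains only its current and previous epochs. The algorithm aborts if $\dim V$ would exceed $m$.

To answer a window $I$, take the smallest scale whose retained epochs cover $I$. Query their summaries, map the answers back to $\mathbb R^d$, and stack them to obtain $B_I$.

## 4 Theoretical guarantees

Let $R$ be the matrix of all rows emitted by Algorithm 1. Within a phase, let $Z$ have as rows the vectors $z$ produced so far in that phase. The analysis rests on three claims.

**Claim 1.** Always $A^TA=H^TH+R^TR$ and $\dim U\le2k+1+K(q+1)$.

**Claim 2.** On any adaptive stream, with probability at least $1-\gamma$, we have $\|Z\|^2\le M$ throughout every phase.

**Claim 3.** If a phase ends with $\|Z\|^2\le M$, then its value of $\lambda$ is at most $2\Lambda\sigma_{k+1}^2(A)$.

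### 4.1 Proofs of the claims

For a square matrix $X$, let $\mathcal T(X)$ be its strictly lower triangular part plus half its diagonal. Define

$$N=\mathcal T(ZZ^T),\qquad S_0=I,\qquad S_j=Z^TN^{j-1}Z\quad(j\ge1).$$

Note that $N+N^T=ZZ^T$.

**Lemma 1** *Appending $z^T$ to $Z$ adds $z\eta_j^T$ to $S_j$, where, in terms of the old matrices,*

$$\eta_0=0,\qquad\eta_j^T=z^TS_{j-1}+\tfrac12\|z\|^2\eta_{j-1}^T. \tag{3}$$

*Consequently $y_{i,j}=S_jy_{i,0}$.*

*Proof* Since $N$ is lower triangular, the old rows of $N^{j-1}Z$ do not change. Call its new row $\eta_j^T$. Then $S_j$ gains $z\eta_j^T$, and $\eta_1=z$. The new row of $N$ consists of the inner products of $z$ with the old rows of $Z$, followed by $\|z\|^2/2$. Multiplying it by $N^{j-2}Z$ gives (3) for $j\ge2$. Step 3 is this recursion applied to $y_{i,0}$. □

The next lemma needs no assumption on the spectrum. Its first step is a Landau–Kolmogorov type inequality, proved by a classical polynomial argument (see Gorny 1939). We use Markov's inequality: a polynomial of degree at most $p$ that is bounded in absolute value by $C$ on $[0,s_0]$ has derivative bounded by $2p^2C/s_0$ there.

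**Lemma 2** *If $\|S_j\|\le8^q$ for $1\le j\le q$, then $\|Z\|^2\le M$.*

*Proof* Write $q=2p+1$ and $\sigma=\|Z\|$. Let $v$ be a top left singular vector of $Z$, and take any $b>\|N^pv\|^{1/p}$.

Since $N+N^T\succeq0$, we have $\|e^{-sN}\|\le1$ for $s\ge0$. Hence $\phi(s)=v^Te^{-sN}v$ satisfies $|\phi|\le1$ and $|\phi^{(p)}|\le b^p$. On $[0,p/(eb)]$, its Taylor polynomial of degree $p-1$ differs from it by at most $(p/e)^p/p!\le1$, and so is bounded by 2. Markov's inequality gives

$$\sigma^2/2=v^TNv=|\phi'(0)|\le4epb.$$

Let $b$ decrease to $\|N^pv\|^{1/p}$. Since $\sigma\|N^pv\|\le\|N^pZ\|$, we obtain

$$\sigma^{2q}\le(8ep)^{2p}\|N^pZ\|^2. \tag{4}$$

Next put $X_i=Z^T(N^T)^iN^{2p-i}Z$ for $0\le i\le p$. Then $X_0=S_q$, and

$$X_i+X_{i-1}=Z^T(N^T)^{i-1}(N^T+N)N^{2p-i}Z=S_i^TS_{q-i}.$$

Therefore $\|N^pZ\|^2=\|X_p\|\le(p+1)64^q$. Substituting in (4) and using $p+1\le8ep$ gives $\sigma^2\le512ep\le700q$. □

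We also need the standard dyadic bound for triangular truncation (Kwapień and Pełczyński 1970).

**Lemma 3** *Give each row and column of $X$ a label in $\{0,\dots,2^h-1\}$. Suppose that for every $i$ the submatrix with row labels at most $i$ and column labels above $i$ has norm at most $b$. Let $X'$ retain the entries whose row label is below their column label, with zeros elsewhere. Then $\|X'\|\le hb$.*

*In particular, $\|\mathcal T(X)\|\le\Lambda\|X\|$ for square matrices of order at most $n$.*

*Proof* Group the retained entries by the most significant bit in which their two labels differ. Each of the $h$ groups consists of blocks with disjoint rows and disjoint columns. Each block lies inside one of the given submatrices, so each group has norm at most $b$. For the last statement, apply this to $X^T$ and add half the diagonal. □

*Proof of Claim 1* Rotation, clipping and the SVD all preserve the combined Gram matrix of the kept and emitted rows. A phase starts with $\dim U\le k$. It gains at most $k+1$ dimensions by clipping, and at most $q+1$ for each probe. □

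*Proof of Claim 2* Put $\zeta=2n2^{-q}\le1$. Call a test of probe $i$ *reliable* if, at that moment,

$$\|(I-P_U)S_jy_{i,0}\|\ge\zeta\|(I-P_U)S_j\|\qquad(1\le j\le q).$$

Draw the starting vectors of all phases in advance. Fix one probe of one phase, and condition on all other starting vectors and on the adversary's coins. Consider the *muted* run, in which this probe never fires. Nothing visible in that run depends on the probe's starting vector. The at most $nq$ matrices $(I-P_U)S_j$ at its tests are therefore fixed.

For a uniform unit vector $y$ and a fixed unit vector $v$, we have $\Pr(|v^Ty|<\zeta)\le\zeta\sqrt d$. Apply this to a top right singular vector of each of these matrices. All tests of the probe in the muted run are then reliable, except with probability $nq\zeta\sqrt d$.

The real run agrees with the muted run up to and including the test at which the probe fires. After that the probe is never tested. The same probability bound thus holds in the real run. At most $n$ phases process a row, so by (2) all tests of all probes are reliable with probability at least

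$$1-n^2Kq\zeta\sqrt d\ge1-\gamma.$$

Assume this event. Whenever a row arrives,

$$\|(I-P_U)S_j\|\le4^q/\zeta\qquad(0\le j\le q).$$

This is clear for $j=0$ and at the start of a phase. Otherwise it holds because the preceding row ended with a reliable test that did not fire.

The new vector $z$ is orthogonal to this $U$, and $\|z\|\le1$. By (3), $\|\eta_j\|\le4^q/\zeta+\|\eta_{j-1}\|/2$, so $\|\eta_j\|\le2\cdot4^q/\zeta$. Summing the increments over the phase, including its last row, gives $\|S_j\|\le2n4^q/\zeta=8^q$. Lemma 2 now applies. □

*Proof of Claim 3* We may assume $\lambda>0$. Claim 1 gives $\lambda Z^TZ\preceq A^TA$, so it suffices to show that $\sigma_{k+1}^2(Z)\ge1/(2\Lambda)$.

Each clipped row joins $U$, and later rows of $Z$ are orthogonal to $U$. So if $k+1$ rows were clipped, $Z$ contains $k+1$ orthonormal rows and we are done.

Otherwise all $K$ probes have fired. Define $Fy=(S_1y,\dots,S_qy)$, using the matrices at the end of the phase. Once a probe fires, all its vectors lie in $U$. Every later update then has $\xi_1=\dots=\xi_q=0$, so the probe is frozen.

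Let $U^{(i)}$ be the protected subspace just before probe $i$ fires. The vectors $Fy_{1,0},\dots,Fy_{i-1,0}$ lie in $(U^{(i)})^q$, while $Fy_{i,0}$ is at distance more than $4^q$ from that subspace. Thus

$$\operatorname{vol}(Fy_{1,0},\dots,Fy_{K,0})>4^{qK}. \tag{5}$$

Suppose that $\sigma_{k+1}^2(Z)<1/(2\Lambda)$. Write $ZZ^T=Y_1+Y_2$, where $Y_1$ is its best rank-$k$ approximation. Then $\|\mathcal T(Y_1)\|_F\le\|Y_1\|_F\le\sqrt kM$, and Lemma 3 gives $\|\mathcal T(Y_2)\|\le1/2$. Hence

$$\sum_{i\le K}\sigma_i(N)\le\sqrt{Kk}\,M+K/2=K.$$

By the arithmetic–geometric mean inequality, $\prod_{i\le K}(1+\sigma_i(N))\le2^K$.

The map $F$ factors into three stages. First apply $Z$. Then apply $q-1$ maps of the form

$$(u_1,\dots,u_j)\mapsto(u_1,\dots,u_j,Nu_j).$$

Finally apply $Z^T$ to each component. The singular values of a middle map are the numbers $\sqrt{1+\sigma_i^2(N)}$ together with ones, so it multiplies volume by at most $2^K$. The two outer maps together multiply it by at most $M^K$. The starting vectors have volume at most one. The volume in (5) is therefore at most $(M2^{q-1})^K\le4^{qK}$, a contradiction. □

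### 4.2 Error bounds for the whole stream

**Theorem 1** *For every $0\le j<l$ with $g_j>0$, weighted FD satisfies*

$$0\preceq A^TA-B^TB\preceq\frac{T_j}{g_j}I,\qquad\|A-\pi_{B_j}(A)\|_F^2\le\frac{g}{g_j}T_j. \tag{6}$$

*If $d\ge l+j$, neither constant can be decreased.*

*Proof* A shrinking step removes a matrix $D=\delta\sum_iw_iv_iv_i^T$ with orthonormal $v_i$. Let $E=A^TA-B^TB$ be the sum of these matrices, and let $\Delta$ be the sum of the values $\delta$. Then $0\preceq E\preceq\Delta I$ and $\operatorname{tr}E=g\Delta$.

Let $P_*$ project onto $j$ top right singular vectors of $A$. Each step has $\operatorname{tr}(P_*D)\le(g-g_j)\delta$. Since $E\preceq A^TA$,

$$T_j\ge\operatorname{tr}((I-P_*)E)\ge g_j\Delta.$$

This gives the first bound. The projection $P=B_j^\dagger B_j$ satisfies $\operatorname{tr}(PB^TB)\ge\operatorname{tr}(P_*B^TB)$, so

$$\|A-AP\|_F^2-T_j=\operatorname{tr}((P_*-P)A^TA)\le\operatorname{tr}(P_*E). \tag{7}$$

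The right side is at most $(g-g_j)\Delta$, which gives the second bound.

For sharpness, first feed $\sqrt{2(l-i)}\,\mathbf e_i$ for $i<l$. Then feed $s$ rounds of $\sqrt{w_1}\,\mathbf e_1,\dots,\sqrt{w_l}\,\mathbf e_l$. Only the last row of a round causes shrinkage. It has $\delta=1$ and restores the sketch to its state before the round.

Finish with $2l\,\mathbf e_{l+1},\dots,2l\,\mathbf e_{l+j}$. Each of these steps has $\delta\le2l$, so these $j$ directions span the row space of the final $B_j$. As $s\to\infty$, the covariance error is $s+O(1)$, the projection error is $sg+O(1)$, and $T_j=sg_j+O(1)$. □

For β-FD we have $g_j\ge g-j$, with strict inequality when $j\ge2$. For example, take $\beta=28$ and $l=100$. Then $g-4\approx0.06$ while $g_4\approx1.31$, and the admissible ranks extend from $j\le4$ to $j\le98$.

**Theorem 2** *Let $1\le k<d$ and $0<\gamma\le1/2$. Guarded β-FD stores $O\big(d(l+k\log^3(nd/\gamma))\big)$ real numbers. On every adaptive stream of at most $n$ rows, with the unspent probes hidden, the following hold.*

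*(a) The bounds (6) hold at all times, for every outcome of the randomness.*

*(b) With probability at least $1-\gamma$, at all times simultaneously,*

$$0\preceq A^TA-B^TB\preceq\rho I,\qquad\rho\le\Gamma\sigma_{k+1}^2(A),\qquad\Gamma=O(\log n\,\log(nd/\gamma)).$$

*On the same event, for every $j\le d$,*

$$\|A-\pi_{B_j}(A)\|_F^2\le T_j+j\Gamma\sigma_{k+1}^2(A),\qquad\|A-\pi_{B_j}(A)\|^2\le\sigma_{j+1}^2(A)+\Gamma\sigma_{k+1}^2(A).$$

*Proof* By Claim 1, the matrix $H$, a basis of $U$ and the probes comprise $O(Kq)=O(kq^3)$ vectors.

Claim 1 also gives $A^TA-B^TB=R^TR-B'^TB'$. This is the sum of the matrices removed by the shrinking steps. The proof of (6) used only that fact, so (a) follows.

Now assume the event of Claim 2. In a phase with value $\lambda$, the rows emitted in step 3 have Gram matrix $\lambda Z^TZ\preceq M\lambda I$. The rows emitted by the restart that opened the phase have Gram matrix at most $\lambda I$. Since $\lambda$ at least doubles between phases, summing over phases gives

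$$A^TA-B^TB\preceq R^TR\preceq2(M+1)\lambda I=\rho I$$

for the current $\lambda$.

Claim 3 and $H^TH\preceq A^TA$ show that each restart sets $\lambda$ to at most $4\Lambda\sigma_{k+1}^2(A)$. This bound persists because $\sigma_{k+1}(A)$ never decreases. Hence $\rho\le\Gamma\sigma_{k+1}^2(A)$.

The Frobenius bound follows from (7). For the spectral bound, any unit vector $x$ orthogonal to the rows of $B_j$ satisfies $\|Ax\|^2\le\sigma_{j+1}^2(B)+\rho\le\sigma_{j+1}^2(A)+\rho$. □

To compare with the best deterministic bound, take all weights equal to one and $l\ge k\log^3(nd/\gamma)$. The memory is then $O(dl)$, and the guarantee of $l$-row FD is retained exactly. On the streams of Proposition 1, the error falls from $\Omega(d/l)$ to $O(\log^2(nd/\gamma))$.

### 4.3 Error bounds for windows

The following auxiliary summary is used only in dimension $m$. It combines merge-and-reduce over suffixes (Braverman et al. 2020) with time-stamped snapshots (Yin et al. 2024).

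**Lemma 4** *Let $0<\varepsilon\le1/2$. Consider at most $n$ vectors in $\mathbb R^m$ with total squared norm at most $\kappa\mu$. There is a deterministic streaming summary of $O(m^2\Lambda^2\log(n\kappa)/\varepsilon)$ numbers that, for every suffix with Gram matrix $C$, returns rows whose Gram matrix $\widehat C$ satisfies*

$$0\preceq C-\widehat C\preceq\varepsilon(C+\mu I).$$

*Proof* Put $\alpha=\varepsilon/\Lambda$. To *reduce* a time-stamped list, scan it from newest to oldest. Maintain a carry $D$ and the Gram matrix $G$ of the output, both initially zero. On reading $y$, add $yy^T$ to $D$. While some $x$ has

$$x^TDx>\alpha\,x^T(G+\mu I/n)x,$$

output $b=Dx/\sqrt{x^TDx}$ with the stamp of $y$, and move $bb^T$ from $D$ to $G$.

By Cauchy–Schwarz, $D$ stays positive semidefinite, and $b^T(G+\mu I/n)^{-1}b>\alpha$ before the move. Each output thus multiplies $\det(G+\mu I/n)$ by more than $1+\alpha$. The total growth is at most $(1+n\kappa)^m$, so there are $O(m\log(n\kappa)/\alpha)$ outputs. On a suffix of the list with Gram matrix $C'$, the loss is the carry at that point, which lies between $0$ and $\alpha(C'+\mu I/n)$.

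Maintain lists as in a binary counter, concatenating and reducing two lists of equal level. There are at most $\Lambda$ levels. Each level performs at most $n$ reductions, on disjoint time ranges, and no reduction increases a suffix Gram matrix. Each level therefore loses at most $\alpha(C+\mu I)$. Summing over levels proves the error bound, and at most $\Lambda$ lists are stored. □

**Theorem 3** *Let $1\le k<d$, $0<\varepsilon,\gamma\le1/2$ and $Q=\log(nd\kappa/\gamma)$. The windowed algorithm stores $O(dkQ^5/\varepsilon)$ real numbers. Consider an adaptive stream of at most $n$ rows with $\|A\|_F^2\le\kappa\tau$, with the unspent probes hidden. With probability at least $1-\gamma$, at every time, for every window $I$ and every unit vector $x$,*

$$(1-\varepsilon)\|A_Ix\|-\omega_I\le\|B_Ix\|\le\|A_Ix\|+\omega_I,\qquad\omega_I=O(Q^2)\sqrt{\sigma_{k+1}^2(A_I)+\tau}.$$

*On the same event, $\|A_I-\pi_{(B_I)_k}(A_I)\|\le(\sigma_{k+1}(A_I)+2\omega_I)/(1-\varepsilon)$.*

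*Proof* At most $n(L+1)$ copies of Algorithm 1 are created. For any one copy, the adversary and the other copies together form an adaptive adversary with independent coins. So Theorem 2(b) holds for all copies with probability at least $1-\gamma$. Assume this event.

*Dimension of $V$.* Fix a scale $\mu$, and let $X$ consist of the rows accepted so far in an epoch. The closing rule gives $\sigma_{k+1}^2(X)\le\mu+\Gamma\mu\le2\Gamma\mu$.

Let $v_1,\dots,v_u$ be the vectors added to $V$. Let $B$ be the sketch when $v_i$ was added, and let $x$ lie in the span of $v_{i+1},\dots,v_u$. The choice of $v_i$ as a singular vector makes $Bv_i$ orthogonal to $Bx$. Hence

$$\|X(v_i+x)\|^2\ge\|B(v_i+x)\|^2>4\Gamma\mu.$$

For $u\ge k$, it follows that

$$(4\Gamma\mu)^u\le\operatorname{vol}(Xv_1,\dots,Xv_u)^2\le(\kappa\tau)^k(2\Gamma\mu)^{u-k}.$$

Thus $2^{u-k}\le\kappa^k$ and $u\le k(L+1)$. The algorithm does not abort.

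*Error within an epoch.* After each accepted row,

$$\|X(I-P_V)\|^2\le4\Gamma\mu+\rho\le5\Gamma\mu. \tag{8}$$

Let $\widetilde X$ consist of the rows $P_Va$, each projected at its own arrival. Label each row by the value of $\dim V$ used for it. Complete $v_1,\dots,v_u$ to an orthonormal basis, and give $v_i$ the label $i$ and the remaining basis vectors the label $u+1$.

In this basis, $X-\widetilde X$ retains exactly the entries of $X$ whose row label is below their column label. The rows with label at most $i$ form a prefix, and the columns with label above $i$ are orthogonal to the subspace $V$ at the end of that prefix. So (8) verifies the hypothesis of Lemma 3, and

$$\|X-\widetilde X\|\le h\sqrt{5\Gamma\mu},\qquad h=\lceil\log_2(m+2)\rceil. \tag{9}$$

*Choice of scale.* By Theorem 2(b), a closed epoch together with the row that closed it has $\sigma_{k+1}^2>\mu$. A window with $\sigma_{k+1}^2(A_I)\le\mu$ cannot contain all those rows, so the retained epochs cover it. Some scale satisfies this inequality, and the selected scale has $\mu\le\max\{\tau,2\sigma_{k+1}^2(A_I)\}$.

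*Error on the window.* Let $\widetilde A_I$ consist of the projected rows of $I$ at that scale. At most two epochs are involved, so (9) gives $\|A_I-\widetilde A_I\|\le h\sqrt{10\Gamma\mu}$. Lemma 4 gives

$$(1-\varepsilon)\|\widetilde A_Ix\|^2-2\varepsilon\mu\le\|B_Ix\|^2\le\|\widetilde A_Ix\|^2.$$

The first assertion follows with $\omega_I=(h\sqrt{10\Gamma}+1)\sqrt\mu$, since $h=O(Q)$ and $\Gamma=O(Q^2)$.

The upper estimate and the min–max principle give $\sigma_{k+1}(B_I)\le\sigma_{k+1}(A_I)+\omega_I$. Applying the lower estimate to vectors orthogonal to the rows of $(B_I)_k$ proves the projection bound.

*Memory.* Each scale uses $O(dkQ^3+dm+m^2Q^3/\varepsilon)$ numbers. There are $L+1=O(Q)$ scales, and $m^2\le dk(L+1)$. □

## 5 Conclusion

Theorem 1 gives the exact worst-case constants of β-FD, and Proposition 1 shows that no choice of weights yields a spectral-tail bound. A guard with hidden randomness does yield one. In memory nearly linear in $dk$, it brings the covariance error within a squared logarithmic factor of $\sigma_{k+1}^2(A)$ with high probability, even when the data react to every published sketch. For streams of bounded norm, a version with multiplicative error and an additive floor holds on all windows. We have not optimized the logarithmic factors or analysed finite-precision arithmetic.
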